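# Maximum Multicast Gain in Balanced Cascaded Coded Distributed Computing: Exact Attainability and a Diophantine Law at High Computation Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascaded coded distributed computing (CDC) with $K$ nodes, each file is mapped by $r$ nodes and each output function is computed by $s$ nodes. The multicast gain cannot exceed $\min\{r+s-1,K-1\}$. A scheme of Zhang, Wu, Cheng and Wu comes close to this ceiling when $s$ divides both $K$ and $r-1$. We ask for which parameters the ceiling can be reached. We optimize over all data placements, function assignments and Shuffle codes, assuming independent intermediate values, $r<K$, $2\le s<K$, and equal Map and Reduce shares at all nodes. 1) We give a necessary and sufficient condition for reaching the ceiling. If $s/K$ stays away from $0$ and $1$ and $b=K/\gcd(K,s)\to\infty$, the least such $r$ is $K-(\frac12+o(1))K\ln\ln b/\ln b$. 2) For $s/K$ in that range and $r/K$ near $1$, we bound the excess communication load on both sides by the error of a best rational approximation to $s/K$. For almost every limit of $s/K$, the excess is $\beta^{(1+o(1))/\beta}$ when first $K\to\infty$ with $r/K\to1-\beta$ and then $\beta\to0$. 3) If $r/K$ and $s/K$ have positive limits with sum at most $1$, the ceiling can be approached only at the limiting ratios of the scheme of Zhang *et al.*

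## I. Introduction

The exchange of intermediate values (IVs) is often the bottleneck of a MapReduce job. Li *et al.* [1] introduced coded distributed computing (CDC), in which each of $N$ files is mapped by $r$ of the $K$ nodes, so that one coded transmission can serve several nodes. In *cascaded* CDC, each of the $Q$ output functions is computed by $s>1$ nodes.

The scheme of [1] spreads the functions evenly over all $s$-subsets of nodes, and it is optimal for that assignment. Other assignments can do better. Woolsey *et al.* [2] showed this for $r=s=2$. Zhang *et al.* [4] split the nodes into $K/s$ classes of size $s$ and let the nodes of a class compute the same functions. For $s\mid K$ and $s\mid r-1$ they obtained the load

$$\frac{s(K-r+1)}{K(r+s-1)}.\tag{1}$$

### A. Research Motivation

Cheng *et al.* [3] showed that one-shot linear delivery has multicast gain at most $\min\{r+s-1,K-1\}$. The converse of [5], [6] gives the same ceiling for arbitrary codes. The gain corresponding to (1) is $(r+s-1)\frac{K-r}{K-r+1}$, just below it. The construction depends on divisibility, and [4] leaves the case $K/s\notin\mathbb N$ open. The converses in [1], [2], [4] each fix the assignment, so they do not show whether divisibility matters.

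*For which $(K,r,s)$ can the maximum multicast gain be reached, and how much is lost when it cannot?*

### B. Contributions and Paper Organization

All results concern the balanced model of Section II.

- We determine exactly when the ceiling is reached. This never happens for $r+s<K$. For large $r$ it is reached by classes of unequal sizes, even if $K$ and $s$ are coprime. For $s/K$ bounded away from $0$ and $1$, we find the threshold asymptotically as $K/\gcd(K,s)\to\infty$, including its constant.
- For $s/K$ in that range and small $\delta=1-r/K$, we give a scheme and a converse. Both are governed by the distance from $s/K$ to the fractions with denominator at most $\delta^{-(1/2+o(1))/\delta}$. For almost every limiting ratio $s/K$, they determine the exponent of the excess load in large networks.
- When $r/K$ and $s/K$ have positive limits with sum at most $1$, the two divisibility conditions of [4] must hold in the limit for the gain to approach the ceiling.

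Section II gives the model, Section III the results, and Section IV an example. Section V constructs the schemes and Section VI concludes. The appendices prove the converses and a matrix lemma.

### Notations

We write $[n]=\{1,\dots,n\}$, and $p(I)=\sum_{i\in I}p_i$ for a vector $p$. For $x\in[0,1]$ and $M\ge1$, let

$$\Delta(x,M)=\min\{|x-a/b|:\ a,b\in\mathbb Z,\ 1\le b\le M\}.$$

## II. System Model

Let $1\le r\le K-1$ and $2\le s\le K-1$, and put

$$d=K-r,\qquad \delta=d/K,\qquad \sigma=s/K.$$

Function $q\in[Q]$ needs one IV $v_{q,n}$ from each file $n\in[N]$. As in the converse of [1], the IVs are independent uniform $T$-bit strings.

*Map Phase:* File $n$ is placed on a set $\mathcal D_n$ of exactly $r$ nodes, which compute all its IVs. The set of nodes that miss it is $\mathcal U_n=[K]\setminus\mathcal D_n$.

*Shuffle Phase:* Node $k$ broadcasts $l_k$ bits, an arbitrary function of its IVs.

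*Reduce Phase:* Function $q$ is assigned to a set $\mathcal A_q$ of exactly $s$ nodes. Each of them must recover $v_{q,1},\dots,v_{q,N}$ without error.

We require the design to be *balanced*: every node maps $rN/K$ files and computes $\sigma Q$ functions. The designs of [1] and [4] are balanced.

The communication load is $L=\sum_kl_k/(NQT)$. The nodes request $s\delta NQT$ bits in total, so the multicast gain is $s\delta/L$. Let $L^\star$ be the infimum of $L$ over all $N,Q,T$, all balanced designs and all codes.

Below, an IV with $l=0$ contributes zero to the expectation.

**Lemma 1** ([1]). *Let $r,s\in[K]$. Suppose that the files are spread evenly over all $r$-subsets and the functions over all $s$-subsets. For suitably divisible $T$, the load $\mathbb E[l/(l+r-1)]$ is achievable, where $l=|\mathcal A_q\setminus\mathcal D_n|$ for uniform $(q,n)$.*

**Lemma 2** ([5, Lemma 1], [6, Theorem 1]). *Consider any design, balanced or not. Suppose that a uniformly chosen IV is available at $t$ nodes and is requested by $l$ other nodes. Every code has $L\ge\mathbb E[l/(l+t-1)]$.*

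Lemma 2 may also be applied after merging sets of nodes, since a code for the original system is a code for the merged one.

In our model $\mathbb E\,l=s\delta$ and $l\le\min\{s,d\}$. Hence

$$L^\star\ge L_0:=\frac{s\delta}{\min\{r+s-1,K-1\}}.$$

A scheme has the maximum multicast gain exactly when its load is $L_0$. For $r+s\ge K$ we have $L_0=\sigma d/(K-1)$.

## III. Main Results

A partition of $[K]$ is a *partition into classes* for an assignment if every $\mathcal A_q$ is a union of its parts. Let $\mu(K,s)$ be the largest integer $\mu$ for which some balanced assignment has a partition into classes of size at least $\mu$. Then

$$\gcd(K,s)\le\mu(K,s)\le s.$$

The lower bound comes from cyclic intervals of equal classes. The assignment of [4] attains the upper bound when $s\mid K$.

The first theorem is proved in Section V.

**Theorem 1** (Achievable Scheme).

1) *If $d<\mu(K,s)$, a linear code achieves $L_0$ with $N=K$.*

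*For all $\varepsilon,\gamma\in(0,\frac12)$ there is $\delta_0>0$ such that the following hold whenever $\varepsilon\le\sigma\le1-\varepsilon$ and $\delta\le\delta_0$. Put $M_-=\delta^{-(1/2-\gamma)/\delta}$.*

2) *If $K/\gcd(K,s)\le M_-$, then $L_0$ is achieved with $N=K$ and $Q=K/\gcd(K,s)$.*

3) *Whatever the value of $\gcd(K,s)$,*

$$L^\star\le L_0+\frac{3}{\varepsilon\delta}\left(\Delta(\sigma,M_-)+\frac1d\right).\tag{2}$$

The value of $Q$ in part 2 is the least possible, because $\sigma Q$ must be an integer. The next theorem is proved in Appendix A.

**Theorem 2** (Converse Bound).

1) *If $L^\star=L_0$, then $d=1$ or $d<\mu(K,s)$.*

2) *If $r+s\ge K$, then with $M_+=(1/\delta+2)^{(1/\delta+2)/2}$,*

$$L^\star\ge L_0+\frac{\delta^5}{56}\,\Delta(\sigma,M_+).\tag{3}$$

Note that $M_+=\delta^{-(1/2+o(1))/\delta}$ as $\delta\to0$.

**Corollary 1.** *We have $L^\star=L_0$ if and only if $r\ge\min\{K-1,\,K+1-\mu(K,s)\}$. If $\varepsilon>0$ is fixed, $\varepsilon\le\sigma\le1-\varepsilon$, and $b=K/\gcd(K,s)\to\infty$, then*

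$$\mu(K,s)=\Big(\frac12+o(1)\Big)\frac{K\ln\ln b}{\ln b}.$$

*Proof.* Lemma 1 achieves $L_0$ when $d=1$. The criterion now follows from part 1 of the two theorems.

For the lower estimate on $\mu$, apply Lemma 4 of Section V and replace each node by $\gcd(K,s)$ copies. In particular, $\mu\to\infty$. For the upper estimate take $d=\mu-1$. Then (3) forces $b\le M_+$, so $K/d\ge(2-o(1))\ln b/\ln\ln b$. ∎

An irrational number $\alpha$ has *irrationality exponent* $2$ if, for each $\zeta>0$, only finitely many fractions satisfy $|\alpha-a/b|<b^{-2-\zeta}$. Almost every number has this property. By Roth's theorem, so does every irrational algebraic number.

**Corollary 2.** *Let $0<\beta<\alpha<1$. Let $e$ be any limit point of $L^\star-L_0$ along a sequence with $K\to\infty$, $s/K\to\alpha$ and $r/K\to1-\beta$.*

1) *If $\alpha$ is irrational, then $e>0$.*

2) *For every $\alpha$, we have $e\le\beta^{(1/2-o(1))/\beta}$.*

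3) *If $\alpha$ has irrationality exponent $2$, then $e=\beta^{(1+o(1))/\beta}$.*

*Here $o(1)\to0$ as $\beta\to0$ with $\alpha$ fixed, uniformly over the sequences.*

*Proof.* The function $\Delta(x,M)$ is $1$-Lipschitz in $x$ and nonincreasing in $M$. We may therefore pass to the limit in (2) and (3), changing $M_\pm$ by a factor of at most $2$. Part 1 follows. Part 2 follows from $\Delta(\alpha,M)\le1/\lfloor M\rfloor$, since $\gamma$ is arbitrary.

For part 3 it suffices to show that $\Delta(\alpha,M)=M^{-2+o(1)}$. The lower estimate follows from the definition. Let $q\le M<q'$ be consecutive continued-fraction denominators of $\alpha$. The convergent with denominator $q$ has error below $1/(qq')$. This forces $q'\le q^{1+o(1)}$, so the error is at most $M^{-2+o(1)}$. ∎

Below the line $r+s=K$ the ceiling is never reached, but (1) approaches it. The last theorem, proved in Appendix B, shows that it can be approached at no other positive ratios.

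**Theorem 3** (Necessity of Divisibility). *Let $\rho,\alpha>0$ and $\rho+\alpha\le1$. There is a sequence of parameters with $K\to\infty$, $r/K\to\rho$, $s/K\to\alpha$ and $L^\star/L_0\to1$ if and only if $1/\alpha$ and $\rho/\alpha$ are integers.*

### A. Performance Analysis

- In the limit of Corollary 2, the load of [1] exceeds $L_0$ by $\alpha(1-\alpha)\beta^2/(1-(1-\alpha)\beta)$. For every $\alpha$, the optimal excess decays faster than any power of $\beta$.
- At its last point $r=K-s+1$, the scheme of [4] has load $s^2/K^2$. Theorem 1 lowers this to $s(s-1)/(K(K-1))$, which is optimal over all balanced designs. Our schemes also cover $K/s\notin\mathbb N$ at high computation load. Unlike that of [4], they are not one-shot, and the one behind (2) uses large $N$ and $Q$.
- Wang and Wu [7] give sufficient conditions for Lemma 2 to be tight on a prescribed design, using joint decoding. Our basic Shuffle code is of this kind, and is an instance of cooperative data exchange [8]. What is new here is the choice of design and the converses over all designs.
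- Jørgensen [11] showed that regular $0/1$ matrices of a given rank have only finitely many densities. Chung *et al.* [12] studied which rationals are fractional covering numbers of hypergraphs. These are the closest combinatorial precedents for the role of denominators. Our assignment uses a variant of the ill-conditioned matrices of Håstad [9] and of Alon and Vũ [10].

### B. Numerical Evaluations

Table I lists cases with $d<\mu(K,s)$. The first four use $\mu\ge\gcd(K,s)$. The last is the example of Section IV.

**Table I. Communication loads**

| $(K,r,s)$ | Scheme of [1] | Scheme of [4] | Theorem 1 (optimal) |
|---|---|---|---|
| $(100,81,20)$ | 0.0450 | 0.0400 | **0.0384** |
| $(100,51,50)$ | 0.3281 | 0.2500 | **0.2475** |
| $(100,81,40)$ | 0.0863 | – | **0.0768** |
| $(99,67,66)$ | 0.2438 | – | **0.2177** |
| $(27,25,13)$ | 0.0378 | – | **0.0370** |

## IV. An Illustrative Example of the Proposed Scheme

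Let $(K,r,s)=(27,25,13)$ and $N=Q=27$. Since $\gcd(27,13)=1$, classes of equal size would be single nodes. Instead take classes $X_1,X_2,X_3$ of size $3$, classes $Y_1,Y_2$ of size $4$, and classes $Z_1,Z_2$ of size $5$.

*1) Data Placement:* Arrange each class in a cycle. File $k$ is stored everywhere except at node $k$ and its successor.

*2) Output Functions Assignment:* Assign

- three functions to each of the three sets $X_i\cup Z_1\cup Z_2$;
- four functions to each of the two sets $Y_1\cup Y_2\cup Z_i$;
- five functions to each of the two sets $X_1\cup X_2\cup X_3\cup Y_i$.

Each set has $13$ nodes. A node computes $3+10$, $8+5$ or $9+4$ functions, so the assignment is balanced.

*3) Shuffle Strategy:* The two nodes that miss a file request the same $13$ IVs from it. Cut these IVs into $26$ symbols of $T/2$ bits. Every node broadcasts two generic linear combinations of the symbols it knows. Each node then has $52$ unknown symbols and receives $52$ equations. Section V-C shows that these can be made independent at all nodes at once.

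The load is $54\cdot\frac T2/(27^2T)=1/27$, and the gain is $26=K-1$.

## V. Proof of Theorem 1

### A. Data Placement

Suppose that the nodes are partitioned into classes $\mathcal C_i$ of sizes $K_i>d$. Arrange each class in a cycle and index $N=K$ files by the nodes. For $n\in\mathcal C_i$, let $\mathcal U_n$ be the arc of $d$ nodes of $\mathcal C_i$ that starts at $n$. We call $n$ a *file of class $i$*.

Each file is stored by $r$ nodes. Each node misses $d$ files, all of its own class.

### B. Output Functions Assignment

We need assignments in which every class is large. The following form of the construction in [9], [10] is proved in Appendix C.

**Lemma 3.** *For every power of two $h\ge2^8$ there is an $h\times h$ $0/1$ matrix $G$ with $\det G=\pm1$ such that the largest absolute entry $\chi$ of $G^{-1}$ satisfies $2^{-9h}h^{h/2}\le\chi\le h^{h/2}$.*

**Lemma 4.** *Fix $\varepsilon>0$, and let $a,b$ be positive integers with $\varepsilon\le a/b\le1-\varepsilon$. There is a balanced assignment of $b$ functions to $b$ nodes, with $a$ nodes per function, whose classes all have size at least $(\frac12-o(1))\,b\ln\ln b/\ln b$. The estimate holds as $b\to\infty$, uniformly in $a$.*

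*Proof.* We first construct node sets of size $a$ modulo a number $P$ that cover the nodes almost evenly. We then cancel the remaining imbalance using $G$. Classes of size $P$ make the set sizes exact.

We use the following *cyclic rule*. Take consecutive runs, each of length at most $m$, around a cycle of $m$ objects. No run repeats an object, and the numbers of uses of any two objects differ by at most one.

*Step 1: Parameters.* Let $b$ be large and put $\lambda=\ln b$. Let $h$ be the largest power of two not exceeding $\lambda/(\ln\lambda)^4$. Take $G$ from Lemma 3, and permute its rows and columns so that $(G^{-1})_{11}=\varsigma\chi$ with $\varsigma=\pm1$. Then $\ln\chi=(\frac12+o(1))h\ln\lambda$. Put

$$m_0=\frac{(h+1)\lambda}{\ln\chi}+\frac{\lambda}{(\ln\lambda)^{3/2}}=(2+o(1))\frac{\lambda}{\ln\lambda},\qquad P=\lfloor b/m_0\rfloor,$$

$$R=\lceil\lambda/(\ln\lambda)^2\rceil,\qquad H=\lceil\log_2(h^2\chi)\rceil,\qquad C=\lceil7/\varepsilon\rceil.$$

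Let $J$ be the largest integer with $h^2\chi^J\le P$. Then $J\le\lambda/\ln\chi$, and $h,H,J$ are all $o(R)$. Every integer $w\in[0,P]$ has an expansion

$$w=\sum_{j=0}^J\omega_j\chi^j,\qquad \omega_j\in\mathbb Z,\quad 0\le\omega_j<2^H.\tag{4}$$

*Step 2: Classes.* Classes come in types, and all classes of a type have the same size. We name each type by its unit vector. Types listed separately are distinct even if their sizes agree.

A *pooled* type has a label. Its size is the integer in $[P,2P)$ congruent to the label modulo $P$. The pooled types are:

- $\mathbf a_i$ and $\mathbf b_i$ for $0\le i\le R$, with labels $2^ia$ and $2^ib$;
- $\mathbf c_j$ for $0\le j\le J$, with label $\chi^j$;
- for each of five numbers $w$, types $\mathbf w_i$ for $1\le i<H$, with labels $\sum_j\lfloor\omega_j/2^i\rfloor\chi^j$ formed from (4);
- one more type, whose label is minus the sum of all the others.

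The five numbers are $P$ and the residues of $a,2^Ra,b,2^Rb$ in $[0,P)$. For these we define $\mathbf w_0$ to be $\mathbf 0,\mathbf a_0,\mathbf a_R,\mathbf b_0,\mathbf b_R$, respectively, and we set $\mathbf w_H=\mathbf 0$. The number of pooled types is $\Gamma=O(R)$.

The other types form $J$ *blocks*. For $j\in[J]$, let $y$ be $\chi^{j-1}$ times the first column of $G^{-1}$. Block $j$ has types $\mathbf u_{j,1},\dots,\mathbf u_{j,h+1}$, with sizes

$$P+y_1,\ \dots,\ P+y_h,\ P-\textstyle\sum_iy_i.$$

These integers lie within $P/h$ of $P$, and their sum is $(h+1)P$.

Let $\mathbf p$ be the vector of sizes. Let $\mathbf 1_0$ indicate the pooled types, and let $\mathbf 1_j$ indicate block $j$. The numbers of classes of the various types are given by

$$\mathbf m=C\,\mathbf 1_0+\sum_{j=1}^J\mathbf 1_j+\mathbf b_0.$$

Since $\mathbf m\cdot\mathbf p\equiv b\pmod P$, the remaining nodes form $f$ *filler* classes of size $P$, where

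$$f=\frac{b-\mathbf m\cdot\mathbf p}{P}\ge m_0-J(h+1)-2(C\Gamma+1)\ge\frac{\lambda}{(\ln\lambda)^{3/2}}-O(R).\tag{5}$$

Every class has size at least $P(1-1/h)$, which is the required bound. It remains to assign the functions.

*Step 3: Relations.* A *relation* is an integer vector whose inner product with $\mathbf p$ is divisible by $P$. The vectors $\mathbf 1_j$, $2\mathbf a_i-\mathbf a_{i+1}$ and $2\mathbf b_i-\mathbf b_{i+1}$ are relations. So are the following, which we call *fine*:

$$\sum_{v=1}^hG_{iv}\mathbf u_{j,v}-\mathbb 1[i=1]\,\mathbf c_{j-1}\qquad(i\in[h],\ j\in[J]),\tag{6}$$

$$\mathbf u_{j,1}-\varsigma\,\mathbf c_j\qquad(j\in[J]),\tag{7}$$

$$\mathbf w_i-2\mathbf w_{i+1}-\sum_j\mathrm{bit}_i(\omega_j)\,\mathbf c_j\qquad(0\le i<H).\tag{8}$$

Here $\mathrm{bit}_i$ is the binary digit of weight $2^i$. On pooled types, a fine relation has entries of absolute value at most $2$. On the other types it is a $0/1$ vector supported in at most one block.

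The *cost* of a vector is the least number of signed fine relations that sum to it. Multiply (6) by $(G^{-1})_{1i}$, sum over $i$, and subtract (7). This shows that

$$\mathrm{cost}(\mathbf c_j-\chi\mathbf c_{j-1})\le h\chi+1.\tag{9}$$

Multiplying (8) by $2^i$ and summing gives

$$\mathrm{cost}\Big(\mathbf w_0-\sum_j\omega_j\mathbf c_j\Big)<2^H.\tag{10}$$

Write $a=2^Ra'+a''$ and $b=2^Rb'+b''$ with $0\le a'',b''<2^R$. By telescoping,

$$\begin{aligned}a\mathbf m={}&b\,\mathbf a_0+aC\,\mathbf 1_0+a\sum_{j=1}^J\mathbf 1_j\\&+\sum_{i=0}^{R-1}2^{R-1-i}\big[a'(2\mathbf b_i-\mathbf b_{i+1})-b'(2\mathbf a_i-\mathbf a_{i+1})\big]+\boldsymbol\xi,\end{aligned}\tag{11}$$

where $\boldsymbol\xi=a''\mathbf b_0+a'\mathbf b_R-b''\mathbf a_0-b'\mathbf a_R$. The vector $\boldsymbol\xi$ is a relation, because $\boldsymbol\xi\cdot\mathbf p\equiv ab-ba$. Since $4^R\le b$, its entries have absolute value at most $B=b2^{-R}$.

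*Step 4: The cost of $\boldsymbol\xi$ is at most $\varepsilon b$.* Replace its four unit vectors using (10), at cost at most $4B2^H$. This leaves a vector $\sum_j\kappa_j\mathbf c_j$ with $\sum_j\kappa_j\chi^j=\nu P$ for an integer $\nu$. As the four residues are less than $P$, we have $|\nu|\le4B$.

Next add $\nu$ times the vector in (10) for $w=P$, again at cost at most $4B2^H$. The new coefficients satisfy

$$\sum_j\kappa_j\chi^j=0,\qquad|\kappa_j|\le8B2^H.$$

Hence $t_j=\chi^{-j}\sum_{i<j}\kappa_i\chi^i$ is an integer with $|t_j|\le8B2^H$, and

$$\sum_j\kappa_j\mathbf c_j=-\sum_{j=1}^Jt_j(\mathbf c_j-\chi\mathbf c_{j-1}).$$

By (9),

$$\mathrm{cost}(\boldsymbol\xi)\le8B2^H\big(1+J(h\chi+1)\big)=b\,2^{-R+o(R)}\le\varepsilon b.$$

*Step 5: Splitting (11) among the functions.* Start with $\mathbf z^q=\mathbf a_0$ for every $q\in[b]$, and make three kinds of additions.

1. For $\mathbf 1_0$ and each of the $2R$ doubling relations, split its coefficient in (11) into $b$ integers that differ by at most one. Add the $q$-th multiple of the relation to $\mathbf z^q$.
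2. Add each $\mathbf 1_j$, $j\in[J]$, to exactly $a$ of the vectors by the cyclic rule. The number of blocks received by each vector is within one of $aJ/b$.
3. Write $\boldsymbol\xi$ as a sum of at most $\varepsilon b$ signed fine relations, and add each to a different vector. If the relation involves a block, choose a vector without that block for a plus sign, and a vector with it for a minus sign. At least $\min\{a,b-a\}\ge\varepsilon b$ vectors are eligible, so the choices can be made greedily.

Now $\sum_q\mathbf z^q=a\mathbf m$ and $\mathbf z^q\cdot\mathbf p\equiv a\pmod P$. On block types, the entries of $\mathbf z^q$ are $0$ or $1$.

On a pooled type, $\mathbf z^q$ differs from $\frac ab\mathbf m$ by at most $1+3+2+1=7\le\varepsilon C$. The four terms come from $\mathbf 1_0$, the doubling relations, one fine relation, and $\boldsymbol\xi/b$. Therefore $\mathbf 0\le\mathbf z^q\le\mathbf m$. Moreover, by (5),

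$$\big|(\mathbf z^q-\tfrac ab\mathbf m)\cdot\mathbf p\big|\le(14\Gamma+2h+2)P\le\varepsilon fP.$$

It follows that the integers

$$f_q=\frac{a-\mathbf z^q\cdot\mathbf p}{P}=\frac abf-\frac{(\mathbf z^q-\frac ab\mathbf m)\cdot\mathbf p}{P}$$

lie in $[0,f]$. Their sum is $af$.

Assign function $q$ to $f_q$ fillers and to the number of classes of each type given by $\mathbf z^q$. Choose the classes within each type, and the fillers, by the cyclic rule. Every function gets exactly $a$ nodes, and every class gets exactly $a$ functions. ∎

We use Lemma 4 in the following form. For sufficiently small $\delta_0\le\min\{\varepsilon,\gamma/2\}$ and all $\delta\le\delta_0$:

**(A)** *If $\varepsilon/2\le a/b\le1-\varepsilon/2$ and $b\le M_-$, there is a balanced assignment of $b$ functions to $b$ nodes, with $a$ nodes per function, whose classes have size at least $(1+\gamma)\delta b$.*

Indeed, suppose that $b$ exceeds a large constant $b_0(\varepsilon,\gamma)$. Then $b\le M_-$ gives $\ln b/\ln\ln b\le(\frac12-\gamma+o(1))/\delta$ as $\delta\to0$. Lemma 4 yields (A), since $1/(1-2\gamma)>1+\gamma$. For $b\le b_0$, use cyclic intervals of length $a$ and single-node classes.

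### C. Shuffle Phase and Reduce Phase

Use the placement of Section V-A. Suppose that each class has a set of $\tau Q$ functions whose IVs all its nodes must obtain.

For a file of class $i$, concatenate its $\tau Q$ IVs for the functions of that class into a *packet*. It suffices that every node learns all $K$ packets. Cut each packet into $K-1$ symbols, viewed as vectors over a binary extension field with more than $K$ elements. Every node broadcasts $d$ linear combinations of the symbols it knows. For now, treat all coefficients as distinct indeterminates.

Node $k$ has $d(K-1)$ unknown symbols and receives $d(K-1)$ equations. Its determinant is a nonzero polynomial if the unknowns can be matched to distinct equations containing them. We check Hall's condition.

Take $j$ of the $d$ files missed by $k$, and let $k\in\mathcal C_i$. The nodes of $\mathcal C_i$ that store these files form $j$ distinct arcs of length $K_i-d\ge1$, all avoiding $k$. Their union has at least $K_i-d+j-1$ nodes. So at least $K-d+j-1$ nodes in the network store one of the files. Since

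$$d(K-d+j-1)-j(K-1)=(d-j)(K-1-d)\ge0,$$

Hall's condition holds.

The product of the $K$ determinants is nonzero and has degree at most $K$ in each variable. It is therefore nonzero at some point over the field. With these coefficients every node decodes.

### D. Communication Load

The code sends $Kd$ symbols of $\tau QT/(K-1)$ bits each, and $N=K$. Its load is

$$\frac{\tau d}{K-1}.\tag{12}$$

If $d<\mu(K,s)$, take $\tau=\sigma$. Since $d<s$, the value (12) equals $L_0$. This proves part 1.

For part 2, write $\sigma=a/b$ in lowest terms, apply (A), and replace each node by $K/b$ copies. All classes then have more than $d$ nodes, and $Q=b$.

### E. Two-Round Shuffle for General $s/K$

We adapt the assignment of a nearby fraction and serve the additional requests in a second round.

Put $\eta=\Delta(\sigma,M_-)+1/d$. Since $L^\star\le1$, we may assume $\eta<\varepsilon\delta/3$. In particular $d>1/\delta$. Let $\tau=a/b$ attain $\Delta(\sigma,M_-)$. By (A), it has an assignment with class proportions $p_i\ge(1+\gamma)\delta$, and hence with at most $1/\delta$ classes.

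Partition $[K]$ into sets $\mathcal C_i$ whose sizes satisfy $|K_i-Kp_i|<1$. Then

$$K_i\ge(1+\gamma)d-1\ge(1+\delta)d.$$

Use one copy of the placement of Section V-A for every choice of cyclic orders of these sets. The files of class $i$ form a fraction $K_i/K$ of all files. Their sets $\mathcal U_n$ are uniform over the $d$-subsets of $\mathcal C_i$.

Let $I$ be the set of classes of a uniformly chosen function in the assignment for $\tau$, and put $\kappa=\sum_{i\in I}K_i/K$. Then $\Pr(i\in I)=\mathbb E\kappa=\tau$ and $|\kappa-\sigma|\le\eta$. With $\theta=\eta/\varepsilon$, define

$$x_i=(1-\theta)\mathbb 1[i\in I]+\theta\sigma+(1-\theta)(\sigma-\kappa).$$

We have $\sum_iK_ix_i=s$ and $\mathbb Ex_i=\sigma$. Also $x_i\in[0,\theta]$ for $i\notin I$, and $x_i\in[1-\theta,1]$ for $i\in I$.

Every vector in $[0,1]^K$ with sum $s$ is a convex combination of indicator vectors of $s$-sets. So, given $I$, there is a random $s$-set $\mathcal A$ that contains each node of $\mathcal C_i$ with probability $x_i$. Symmetrize it within each class. All probabilities can be taken rational, so a finite list of functions realizes the joint law of $(I,\mathcal A)$. This assignment is balanced.

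*Round 1.* Using Section V-C, deliver to all of $\mathcal C_i$ the IVs of every function with $i\in I$. By (12), the load is at most $L_0+\eta$.

*Round 2.* Fix $i$ and $z\ge1$. Consider the files of class $i$ and the functions with $i\notin I$ and $|\mathcal A\cap\mathcal C_i|=z$. On the node set $\mathcal C_i$ they form the design of Lemma 1, with computation load $K_i-d$. They can therefore be served with at most $zT/(K_i-d)$ bits per IV.

These two rounds meet all requests. Since $\mathbb E\big[|\mathcal A\cap\mathcal C_i|\,\mathbb 1[i\notin I]\big]\le\theta K_i$, the second has load at most

$$\sum_i\frac{K_i}{K}\cdot\frac{\theta K_i}{K_i-d}\le\frac{2\theta}{\delta}.$$

Adding the two loads proves (2). ∎

## VI. Conclusion

For balanced cascaded CDC with independent IVs, we determined exactly when the maximum multicast gain is reached. When $r$ and $s$ are proportional to $K$ and $r+s\le K$, only the ratios of [4] allow it to be approached. At high computation load, with $s/K$ bounded away from $0$ and $1$, the loss in large networks is controlled by rational approximation of $s/K$. We have not determined the optimal load for general $r+s<K$, nor the asymptotics of $\mu(K,s)$ when $s/K$ tends to $0$ or $1$.

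## Appendix A: Proof of Theorem 2

Let $l=|\mathcal A_q\cap\mathcal U_n|$ for uniform $(q,n)$. For $u\in\{s,d\}$, Lemma 2 gives

$$L-\frac{s\delta}{r+u-1}\ \ge\ \mathbb E\,\frac{l(u-l)}{(l+r-1)(r+u-1)}\ \ge\ \frac{\mathbb E\,l(u-l)}{(r+u)^2}.\tag{13}$$

*Part 1.* Take schemes whose loads tend to $L_0$. Along a subsequence, the empirical laws of $\mathcal D_n$ and $\mathcal A_q$ converge. Let $\mathcal D$ and $\mathcal A$ be independent sets with the limiting laws, which are balanced. By continuity, (13) and every merged form of Lemma 2 hold for them with $L=L_0$.

Suppose that $r+s<K$. By (13) with $u=s$, every possible $\mathcal A$ is contained in or disjoint from every possible $\mathcal D$. Consider the connected components of the hypergraph of possible sets $\mathcal A$. Each has at least $s$ nodes, and $\mathcal D$ is a union of at most $r/s$ of them. Merge each component. A fraction $\delta$ of the IVs is requested, each by one merged node. Lemma 2 gives $L_0\ge\delta s/r$, which is false for $s\ge2$.

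Hence $r+s\ge K$. Put two nodes in the same class if no possible $\mathcal A$ separates them. By (13) with $u=d$, the complement of $\mathcal D$ always lies in one class. Every node misses some files, so every class has at least $d$ nodes.

Suppose that $d\ge2$ and some class has exactly $d$ nodes. Its nodes have the same files and the same functions. Merging them leaves $K'=K-d+1<K$ nodes, each requesting a fraction $\sigma\delta$ of the IVs. Lemma 2 gives

$$L_0\ge\frac{K'\sigma\delta}{K'-1}>\frac{K\sigma\delta}{K-1}=L_0,$$

a contradiction. So $d=1$, or all classes have more than $d$ nodes. The balance equations on the support of $\mathcal A$ have a nonnegative real solution, and hence a rational one. In the second case, therefore, $\mu(K,s)>d$.

*Part 2.* Fix a scheme and put $\eta=L-L_0$. We show that its assignment is close to one with at most $1/\delta+1$ classes, and then extract a fraction close to $\sigma$.

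Define the distance between two nodes as the fraction of functions computed by exactly one of them. Let $c_n$ be the mean distance between two independent uniform nodes of $\mathcal U_n$. By (13),

$$\mathbb E\,c_n=2\,\mathbb E\,l(d-l)/d^2\le2\eta/\delta^2.$$

Call file $n$ *good* if $c_n\le c:=4\eta/\delta^3$. At most a fraction $\delta/2$ of the files are not good. Each good file has a *centre* in $\mathcal U_n$ whose mean distance to $\mathcal U_n$ is at most $c$.

Select a maximal family of good files whose sets $\mathcal U_n$ pairwise share fewer than $\delta^3K/3$ nodes. Its size $m$ is at most $1/\delta+1$. Otherwise $j=\lfloor1/\delta\rfloor+2$ of these sets would cover a fraction of the nodes at least

$$j\delta-\binom j2\frac{\delta^3}{3}>(1+\delta)-\delta=1.$$

By maximality, the set $\mathcal U_n$ of any good file shares at least $\delta^3K/3$ nodes with that of a selected file. Averaging the triangle inequality over these nodes shows that the two centres are within distance $6c/\delta^2$.

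Attach each node $k$ to a nearest selected centre, and let $e(k)$ be its distance from that centre. For a good file, the mean of $e$ over $\mathcal U_n$ is at most $7c/\delta^2$. Every node misses a fraction $\delta$ of the files, and at least half of these are good. Double counting gives

$$\frac1K\sum_ke(k)\le\frac{14c}{\delta^2}=\frac{56\eta}{\delta^5}.$$

Let $p_i$ be the fraction of nodes attached to centre $i$, and let $I_q\subseteq[m]$ index the centres in $\mathcal A_q$. Balance gives $\Pr(i\in I_q)=\sigma$. The quantity $|p(I_q)-\sigma|$ is at most the fraction of nodes that disagree with their centre on $q$. Hence

$$\mathbb E\,|p(I_q)-\sigma|\le56\eta/\delta^5.\tag{14}$$

Now minimize $\mathbb E\,|p'(I_q)-\tau|$ over all probability vectors $p'$ on $[m]$ and all $\tau\in[0,1]$. The hyperplanes $p'(I_q)=\tau$ cut this domain into polytopes on which the objective is linear. So the minimum is attained at a vertex $(p^*,\tau^*)$ of one of them.

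This vertex is the unique solution of $m+1$ equations with coefficients in $\{0,\pm1\}$ and integer right-hand sides. By Cramer's rule and Hadamard's inequality, $\tau^*$ is a fraction with denominator at most $(m+1)^{(m+1)/2}\le M_+$. Since $\mathbb E\,p^*(I_q)=\sigma$,

$$\Delta(\sigma,M_+)\le|\sigma-\tau^*|\le\mathbb E\,|p^*(I_q)-\tau^*|\le\mathbb E\,|p(I_q)-\sigma|.$$

Together with (14), this proves (3). ∎

## Appendix B: Proof of Theorem 3

Along any sequence with the stated limiting ratios, $L_0\to\alpha(1-\rho)/(\rho+\alpha)$. For sufficiency, use (1) with $K=s/\alpha$, $r=s\rho/\alpha+1$ and $s\to\infty$.

For necessity, take schemes whose loads tend to this value. We pass to subsequences whenever needed.

Define the distance between two nodes as the fraction of *files* mapped by exactly one of them. The mean distance within $\mathcal A_q$, averaged over $q$, is $2\,\mathbb E\,l(s-l)/s^2$. This tends to zero by (13) with $u=s$. By Markov's inequality there is $\theta\to0$ such that all but a fraction $\theta$ of the functions are *good*, meaning that some node is within distance $\theta$ of at least $(1-\theta)s$ nodes of $\mathcal A_q$. Call such a node a centre.

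A maximal set of centres at mutual distances above $2\theta$ has bounded size, because their $\theta$-balls are disjoint and contain at least $(1-\theta)s$ nodes each. We may assume that its size is constant and that its mutual distances converge. Keep one centre from each family whose mutual distances tend to zero.

This gives nodes $k_1,\dots,k_m$ and disjoint balls $\mathcal C_i$ of radius $o(1)$ around them, such that each good $\mathcal A_q$ has all but $o(K)$ of its nodes in one ball. Let $\mathcal Q_i$ be the nonempty set of good functions belonging to $\mathcal C_i$. We may assume that $|\mathcal C_i|/K\to p_i$, and then $p_i\ge\alpha$. Counting the pairs $(k,q)$ with $k\in\mathcal C_i\cap\mathcal A_q$ and using balance gives $|\mathcal Q_i|/Q\to p_i$. In particular, $\sum_ip_i=1$.

Let $I$ be the set of indices $i$ for which $k_i$ maps a uniformly chosen file. We may assume that its law converges. In the limit, $\Pr(i\in I)=\rho$. Also $p(I)=\rho$ almost surely, because every file has $r$ copies and the balls cover all but $o(K)$ nodes. Thus $|I|\le\rho/\alpha$.

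We now use the acyclic-set argument from index coding, averaged over orderings as in [13]. Fix an integer $j$. By random sampling, there is a set $\mathcal B_i\subseteq\mathcal C_i$ of at most $j$ nodes that together compute all but a fraction $(1-\alpha/2)^j$ of $\mathcal Q_i$.

Fix an ordering of $[m]$. Let $\mathcal V_i$ consist of the IVs $v_{q,n}$ such that

- $q\in\mathcal Q_i$ is computed by a node of $\mathcal B_i$, and
- file $n$ is mapped by no node of $\mathcal B_i$ or of an earlier set $\mathcal B_{i'}$.

The sets $\mathcal V_i$ are disjoint. Given the messages and all IVs outside their union, they can be decoded one after another. Hence $LNQ\ge\sum_i|\mathcal V_i|$.

For fixed $j$, the set $\mathcal B_i$ maps the same files as $k_i$, up to a fraction $o(1)$. Average over the orderings, let $K\to\infty$, and then let $j\to\infty$. This gives

$$\frac{\alpha(1-\rho)}{\rho+\alpha}\ge\mathbb E\sum_{i\notin I}\frac{p_i}{|I|+1}=(1-\rho)\,\mathbb E\frac1{|I|+1}.$$

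Since $|I|\le\rho/\alpha$, we must have $|I|=\rho/\alpha$ almost surely. So $\rho/\alpha$ is an integer, and $p_i=\alpha$ for all $i\in I$. Every $i$ lies in $I$ with positive probability. Hence all $p_i$ equal $\alpha$, and $1/\alpha=m$. ∎

## Appendix C: Proof of Lemma 3

The argument follows the Fourier method of [9], [10].

Let $h=2^t$. List the subsets $S_1,\dots,S_h$ of $[t]$ by nondecreasing size, so that consecutive sets of size at least $8$ intersect. To do this, use the revolving-door order [14] within each size, in which consecutive sets differ by one exchange. Then relabel $[t]$ separately for each size, so that the first set meets the last set of the previous size. Let $S_{i_0}$ be the first set of size $8$.

For $x\in\{0,1\}^t$, put $x^S=\prod_{u\in S}x_u$ and $\psi_S=\prod_{u\in S}(1-2x_u)$. Define $f_i=x^{S_i}$ for $i\le i_0$. For $i>i_0$, choose $u\in S_i\cap S_{i-1}$ and define

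$$f_i=x^{S_i}+(1-x_u)\frac{1-\psi_{S_{i-1}}}2.$$

The two terms are $0/1$-valued and have disjoint supports. Let $G$ be the $0/1$ matrix with entries $f_i(x)$.

The second term is an integer-valued function of the variables in $S_{i-1}$. It is therefore an integer combination of monomials that precede $x^{S_i}$. So the $f_i$ arise from the monomials by a unitriangular transformation. The evaluation matrix of the monomials is also unitriangular in this order. Hence $\det G=\pm1$, and Hadamard's inequality for the cofactors gives $\chi\le h^{h/2}$.

Let $y$ be column $i_0$ of $G^{-1}$, and put $Y_i=\langle\psi_{S_i},y\rangle$. Then $Y_i=0$ for $i<i_0$, and $|Y_{i_0}|=2^8$. For $i>i_0$,

$$f_i=2^{-|S_i|}\sum_{S\subseteq S_i}(-1)^{|S|}\psi_S+\frac14\big(1+\psi_{\{u\}}-\psi_{S_{i-1}}-\psi_{S_{i-1}\setminus\{u\}}\big).$$

Since $\langle f_i,y\rangle=0$,

$$2^{-|S_i|}|Y_i|\ge\big(\tfrac14-2^{-8}\big)|Y_{i-1}|-2\max_{j<i-1}|Y_j|.$$

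If the maximum is at most $|Y_{i-1}|/32$, then $|Y_i|\ge2^{|S_i|-3}|Y_{i-1}|\ge32|Y_{i-1}|$. By induction this holds for all $i>i_0$. Therefore

$$\log_2|Y_h|\ge\sum_{i=1}^h(|S_i|-8)=\frac{th}2-8h.$$

Finally $|Y_h|\le h\chi$, so $\chi\ge2^{-9h}h^{h/2}$. ∎

## References

[1] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[2] N. Woolsey, R.-R. Chen, and M. Ji, "A combinatorial design for cascaded coded distributed computing on general networks," arXiv:2008.00581.

[3] M. Cheng, Y. Wu, X. Li, and D. Wu, "Asymptotically optimal coded distributed computing via combinatorial designs," arXiv:2302.05826.

[4] M. Zhang, Y. Wu, M. Cheng, and D. Wu, "Order optimal cascaded coded distributed computing with low complexity and improved flexibility," arXiv:2307.14927.

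[5] Q. Yu, S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "How to optimally allocate resources for coded distributed computing?" arXiv:1702.07297.

[6] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459.

[7] Y. Wang and Y. Wu, "Coded distributed computing with pre-set assignments of data and output functions," arXiv:2201.06300.

[8] S. El Rouayheb, A. Sprintson, and P. Sadeghi, "On coding for cooperative data exchange," in *Proc. IEEE Inf. Theory Workshop*, 2010.

[9] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, 1994.

[10] N. Alon and V. H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, 1997.

[11] L. K. Jørgensen, "Rank of adjacency matrices of directed (strongly) regular graphs," *Linear Algebra Appl.*, vol. 407, 2005.

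[12] F. R. K. Chung, Z. Füredi, M. R. Garey, and R. L. Graham, "On the fractional covering number of hypergraphs," *SIAM J. Discrete Math.*, vol. 1, 1988.

[13] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. IEEE Inf. Theory Workshop*, 2016.

[14] A. Nijenhuis and H. S. Wilf, *Combinatorial Algorithms*, 2nd ed. Academic Press, 1978.
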